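# Minimax Recovery of Time Courses in a Low-Rank Multiband Trend with Unknown Noise Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic trend of fixed rank is observed at $n$ points in $p$ bands, with Gaussian errors whose covariance matrix $\Sigma$ is arbitrary and unknown. We let $p/n\to\gamma\in(0,1)$. The $n$ coordinates fall into finitely many blocks, with positive limiting proportions and bounded signal-to-noise ratios. One block, which may have far fewer than $p$ members, carries no signal. We find the exact asymptotic minimax risk for recovering the time courses of the trend, among all estimators, and for estimating the whole trend matrix, among affine equivariant estimators. Both risks are determined by one matrix equation. A single randomized procedure, running in polynomial time, attains both without knowing $\Sigma$ or the signal strengths. At rank one, nontrivial recovery is possible exactly when the squared coefficient of variation of signal-plus-noise power across blocks exceeds $\gamma/(1-\gamma)$.

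*AMS classification:* 62H12, 62C20, 62H25

*Keywords and phrases:* multivariate trend, unknown covariance, asymptotic minimax, adaptive estimator, minimum noise fraction, spiked model, singular Wishart matrix.

## 1. Introduction

A multiband signal is usually denoised by estimating the noise covariance first and shrinking afterwards. The first step breaks down when the number of bands is comparable to the number of observations. This paper finds how much of a low-rank trend can still be recovered, and constructs an estimator that recovers that much.

The data form the $n\times p$ matrix
$$X=\Xi+Z\Sigma^{1/2},$$
where $Z$ has independent standard Gaussian entries. Neither $\Xi$ nor the positive definite matrix $\Sigma$ is known. The rows are divided into known blocks $X_0,\dots,X_q$ of sizes $n_0,\dots,n_q$. One may think of the rows as cosine coefficients of a record and of the blocks as frequency ranges. The following is assumed throughout.

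**Condition A.** *The integers $k,q\ge1$ are fixed and known, $\operatorname{rank}\Xi\le k$, and $\Xi_0=0$. As $n\to\infty$, $p/n\to\gamma\in(0,1)$ and $n_b/n\to\pi_b>0$ for each $b$.*

Block $0$ may consist of the highest frequencies or of the residuals from a linear model. We allow $\pi_0$ to be much smaller than $\gamma$, in which case the sample covariance of this block is singular.

Write $\Xi\Sigma^{-1/2}=UV_0'$, where $U$ is $n\times k$ and $V_0'V_0=I_k$. The columns of $U$ are the *time courses* of the trend. Its *profile* is
$$C=(C_0,\dots,C_q),\qquad C_b=n_b^{-1}U_b'U_b,$$
defined up to a common rotation of $R^k$. Let $|\cdot|$ be the Frobenius norm, $\|\cdot\|$ the operator norm, and $P_A$ the projection onto the columns of $A$. An estimator $\hat\Xi$ of the trend and an $n\times k$ estimator $\hat U$ of the time courses incur the losses
$$L_n=n^{-1}|(\hat\Xi-\Xi)\Sigma^{-1/2}|^2,\qquad L_n^\circ=n^{-1}|(I-P_{\hat U})\Xi\Sigma^{-1/2}|^2. \tag{1.1}$$
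The first is $p$ times the loss used by Beran [3]. The second is the least value of the first over fits $\hat U\Phi'$. The corresponding risks are $R_n$ and $R_n^\circ$.

A bar will denote an average over blocks with weights $\pi_b$. Put $S_b=I+C_b$, and let $\Omega$ be the largest positive semidefinite solution of
$$\sum_b\pi_b\,(S_b^{-1}+\Omega)^{-1}=\Big(\bar S^{-1}+\frac{\Omega}{1-\gamma}\Big)^{-1}. \tag{1.2}$$
Define
$$F_b=S_b-(S_b^{-1}+\Omega)^{-1},\quad D_b=S_b^{-1}C_b,\quad K=\sum_b\pi_bD_bF_bD_b,\quad H=I-(1-\gamma)\bar S^{-1}, \tag{1.3}$$
$$\tau^\circ(C)=\operatorname{tr}(\bar C-K),\qquad \tau(C)=\operatorname{tr}[\bar C-K(I+\bar FH)^{-1}\bar F]. \tag{1.4}$$

We will prove that $\tau^\circ(C)$ is the local asymptotic minimax value of $R_n^\circ$ over all estimators. Likewise, $\tau(C)$ is that of $R_n$ over *affine equivariant* estimators, those with $\hat\Xi(XA)=\hat\Xi(X)A$ for nonsingular $A$. One procedure attains both values, uniformly over all $\Sigma$ and over bounded sets of profiles. When $k=1$, either risk falls below the trivial value $\bar C$ exactly when
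$$\frac{\sum_b\pi_b(S_b-\bar S)^2}{\bar S^2}>\frac{\gamma}{1-\gamma}. \tag{1.5}$$
Thus what separates signal from noise is the unevenness of its power across blocks. Strength alone does not suffice.

The construction begins by whitening $X$ with $X'X$ and recoloring it with an independent Wishart matrix. This removes $\Sigma$ exactly. It leaves white noise outside an unknown $k$-dimensional subspace, inside which the average variance is about $1-\gamma$. We estimate that subspace by alternating regressions and shrink blockwise within the estimate. The same canonical model also arises from a prior on $(\Xi,\Sigma)$, which is why the upper and lower bounds meet.

For fixed $p$ and a consistent estimator of $\Sigma$, Beran [3] showed that relatives of the Efron–Morris estimator [8, 4] attain bounds of Pinsker's type [20]. Matsuda [15] treated Sobolev ellipsoids with $p$ fixed and $\Sigma$ known. Alquier and Marie [1] obtained rates for smooth trends of low rank. For proportional dimensions and unknown $\Sigma$, the closest results concern one signal block and more than $p$ noise replicates. In that setting Nadakuditi and Silverstein [17] found the eigenvalue threshold, and Johnstone and Onatski [12] studied invariant tests below it. Gavish, Leeb and Romanov [9] optimized singular value shrinkage there under unweighted quadratic loss. The present results allow any fixed number of blocks and few replicates, and the bound on time courses covers every estimator.

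Several ideas are borrowed. The link between an unknown covariance and a vector planted in a random subspace appears in Davis, Díaz and Wang [6]; see also Mao and Wein [14]. Our prior perturbs $\Sigma$ in low rank, as do the priors of Kiefer and Schwartz [13]. Our recursion is a cross-fitted form of belief propagation, and its limit is the signed-spike analogue of fixed-point equations for known noise [16, 21, 2]. Proving an algorithm optimal by integrating its error against mutual information follows Deshpande and Montanari [7].

Section 2 gives the canonical form and the lower bound. Section 3 constructs the adaptive estimator. Section 4 treats the linear model and the minimum noise fraction transform. Proofs are in Section 5.

## 2. Local Minimax Bound

Let $\mathcal C$ be the set of profiles, that is, of tuples of positive semidefinite $k\times k$ matrices with $C_0=0$. Let $\mathcal C_r$ be the subset on which every $\|C_b\|\le r$. A *uniform frame* is a random matrix with orthonormal columns whose law is rotation invariant.

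Multiplying $X$ on the right by a suitable nonsingular matrix gives $(T,Z_2)$, where
$$T=U+Z_1$$
and $Z_1,Z_2$ are independent standard Gaussian matrices with $k$ and $p-k$ columns. Given $(U,T)$, the column space of $X$ is therefore uniform among the $p$-dimensional spaces that contain the columns of $T$.

For a profile $C$, put
$$G=(1-\gamma)^{1/2}\bar S^{-1/2},\qquad B_b=GS_bG,\qquad A_b=B_b-I. \tag{2.1}$$
Then $\bar A=-\gamma I$ and $B_0=G^2$. In the *canonical model*, $V$ is a uniform $p\times k$ frame. Given $V$, the rows of the data are independent, with law $N_p(0,I+VA_bV')$ in block $b$.

This model arises in two ways. First, give $U$ independent $N_k(0,C_b)$ rows, independent of $V$, and set
$$\Xi=UGV',\qquad \Sigma=I+V(G^2-I)V'. \tag{2.2}$$
Under this prior, $X=TGV'+Z(I-VV')$ follows the canonical model and $\Xi\Sigma^{-1/2}=UV'$. Second, nearly the same model can be manufactured from the data, whatever $\Sigma$ may be.

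**Lemma 2.1.** *Suppose $n\ge p+k$. Draw independently a uniform $p\times p$ orthogonal matrix $O$ and a Wishart matrix $\mathcal W\sim W_p(n-k,I)$. Let*
$$X^*=X(X'X)^{-1/2}O\mathcal W^{1/2}. \tag{2.3}$$
*The law of $X^*$ given $X$ depends only on $P_X$. On an extended probability space,*
$$X^*=T(T'T)^{-1/2}\mathcal W_1^{1/2}V'+Z^*(I-VV'), \tag{2.4}$$
*where $\mathcal W_1\sim W_k(n-p,I)$, $V$ is a uniform frame, $Z^*$ is standard Gaussian, and $(U,T)$, $\mathcal W_1$, $V$, $Z^*$ are independent.*

The next lemma describes the equation that governs the canonical model. Let $w_b=\pi_b/\gamma$. For positive semidefinite $\omega$, define
$$h_b(\omega)=\omega(I+B_b\omega)^{-1},\qquad \Gamma(\omega)=\sum_bw_bA_bh_b(\omega)A_b .$$
For $t,s\ge0$, consider
$$\omega=sI+t\Gamma(\omega). \tag{2.5}$$
Later, $t$ will be the fraction of rows in use and $s$ the precision of an auxiliary observation on $V$.

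**Lemma 2.2.** *Let the $B_b$ be any positive definite matrices, with $A_b=B_b-I$.*

*(a) Equation (2.5) has a largest solution $\omega(t,s)$, which is continuous in $(t,s,B)$ and nondecreasing in $s$. For $s>0$ the solution is unique and smooth in $(t,s)$. Iterating (2.5) from $sI$ then converges to it, uniformly on compact sets of $B$.*

*(b) A solution is the largest if and only if the derivative of $t\Gamma$ there has spectral radius at most one.*

*(c) The range of $\omega(1,0)$ is invariant under every $A_b$. If $\Pi$ projects onto a space containing that range, then replacing each $A_b$ by $\Pi A_b\Pi$ leaves $\omega(1,0)$ unchanged.*

*(d) Under (2.1), $G\omega(1,0)G$ is the largest solution of (1.2). In particular, $\tau^\circ$ and $\tau$ are continuous.*

We write $Q(t,s)=\omega(t,s)[I+\omega(t,s)]^{-1}$ and $Q=Q(1,0)$.

In what follows, a supremum over a set of profiles runs over all $(\Xi,\Sigma)$ that satisfy Condition A and have a profile in that set. Estimators may be randomized.

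**Theorem 2.3.** *Under Condition A, for every $C\in\mathcal C$ and every neighborhood $\mathcal N$ of $C$ in $\mathcal C$,*
$$\liminf_{n\to\infty}\ \inf_{\hat U}\ \sup_{\mathcal N}R_n^\circ\ge\tau^\circ(C),\qquad \liminf_{n\to\infty}\ \inf_{\hat\Xi}\ \sup_{\mathcal N}R_n\ge\tau(C). \tag{2.6}$$
*The first infimum is over all estimators and the second over affine equivariant estimators.*

The proof uses only the covariance matrices in (2.2). The bound therefore persists even if $\Sigma$ is known to differ from the identity by a matrix of rank at most $k$.

**Corollary 2.4.** *Let $E_b=\bar S^{-1/2}(S_b-\bar S)\bar S^{-1/2}$. Let $\lambda$ be the largest eigenvalue of the map $\Delta\mapsto\sum_b\pi_bE_b\Delta E_b$ on symmetric matrices. If $\lambda\le\gamma/(1-\gamma)$, then $\tau^\circ(C)=\tau(C)=\operatorname{tr}\bar C$. Otherwise both are strictly smaller.*

For $k=1$ this is (1.5).

## 3. Adaptive Estimation

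We first describe an idealized estimator of $V$ in the canonical model. It uses a fraction $t>0$ of the rows in each block. It also uses the profile and an auxiliary observation
$$Y=(sp)^{1/2}V+Y_0, \tag{3.1}$$
where $s>0$ and $Y_0$ is an independent standard Gaussian matrix.

Set $\omega_1=sI$ and $\omega_{j+1}=sI+t\Gamma(\omega_j)$. Let $Q_j=\omega_j(I+\omega_j)^{-1}$ and $\Lambda_{bj}=(I+A_bQ_j)^{-1}A_b$. Divide the columns into $g$ equal groups. Divide the available rows into $g$ groups, each with an equal share of every block. Rounding will be ignored.

For sets $\mathcal I$ of row groups and $\mathcal J$ of column groups, and for $i\in\mathcal I$, $l\in\mathcal J$, define
$$\begin{aligned}
\hat V_1(\mathcal I,\mathcal J)_l&=(s/p)^{1/2}Y_l\,(I-Q_1),\\
\Psi_j(\mathcal I,\mathcal J)_{bi}&=X_{bi,\mathcal J}\,\hat V_j(\mathcal I\setminus i,\mathcal J)\,\Lambda_{bj},\\
\hat V_{j+1}(\mathcal I,\mathcal J)_l&=\big[p^{-1}X_{\mathcal I,l}'\,\Psi_j(\mathcal I,\mathcal J\setminus l)+(s/p)^{1/2}Y_l\big](I-Q_{j+1}).
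\end{aligned} \tag{3.2}$$
The subscript $bi$ selects the rows common to block $b$ and group $i$. Each matrix on the left depends only on $X_{\mathcal I,\mathcal J}$ and $Y_{\mathcal J}$. The output $\hat V$ is $\hat V_N$ with all groups present. It is linear in $Y$, and we write $\hat V=\mathcal L(Y)$.

**Lemma 3.1.** *Fix $t\in(0,1]$ and $s,r,\delta>0$. There are $N$ and $g$ such that, in the canonical model for any $C\in\mathcal C_r$, with probability tending to one,*
$$\|V'\hat V-Q(t,s)\|\le\delta,\qquad \|\hat V'\hat V-Q(t,s)\|\le\delta, \tag{3.3}$$
*and, when $t=1$,*
$$\|n_b^{-1}V'X_b'X_b\hat V-B_bh_b(\omega(1,s))B_b\|\le\delta\quad\text{for every }b. \tag{3.4}$$
*Statement (3.3) remains true if the data are perturbed by $o_P(n^{1/2})$ in operator norm and the coefficients in (3.2) come from a profile sufficiently close to $C$. The required closeness is uniform over $\mathcal C_r$.*

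The adaptive procedure needs neither $Y$ nor $C$. Its tuning constants are $r,\delta,m,\epsilon,s,N,g$ and the meshes of two finite grids.

*Step 1: canonical form.* Rotate the rows of each block by an independent uniform orthogonal matrix, to be undone at the end. Form $X^*$ as in (2.3). Split its rows into $m+2$ folds, each with an equal share of every block. The last two folds are reserved for validation.

*Step 2: coordinates.* For each fold $f\le m$ and each profile in a grid of $\mathcal C_r$, compute $\mathcal L$ from the other $m-1$ unreserved folds. Thus $t=(m-1)/(m+2)$. Regard $\mathcal L$ as a linear map on $p\times k$ matrices, and draw $Y_0$.

Let $\mathcal D\subset R^p$ be spanned by the columns of $\mathcal L(Y_0)$ and the columns of the leading $\lfloor\epsilon p\rfloor$ left singular vectors of $\mathcal L$. Compress the sample second moment matrix of the first validation fold to $\mathcal D$. Keep the eigenvectors for its $k$ smallest eigenvalues.

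Let $P_f$ project onto the span of all vectors kept for fold $f$, and let $P$ project onto the sum of these spans. Their ranks are bounded in $n$.

*Step 3: profile.* Let $\hat\Sigma_b$ be the sample second moment matrix of block $b$ in the second validation fold. From the second grid choose $C^\dagger\in\mathcal C_r$ and a $p\times k$ matrix $W=PW$, with $\|W\|\le1$, such that
$$\|P(\hat\Sigma_b-I)P-WA_b^\dagger W'\|\le\delta,\qquad W'P_fW\succeq Q^\dagger-2\delta I \tag{3.5}$$
for all $b$ and $f$. A dagger marks quantities computed from $C^\dagger$. If no choice exists, return zero.

*Step 4: shrinkage.* Put $\hat V_f=P_fW(W'P_fW+2\delta I)^{-1}Q^\dagger$. On the rows common to block $b$ and fold $f\le m$, set
$$\hat T_{bf}=X^*_{bf}\hat V_f(I+A_b^\dagger Q^\dagger)^{-1}B_b^\dagger(G^\dagger)^{-1},\qquad \hat U_{bf}=\hat T_{bf}D_b^\dagger .$$
Set both matrices to zero on the validation folds. The estimators are $\hat U$ and
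$$\hat\Xi=n^{-1}\hat U(I+\bar F^\dagger H^\dagger)^{-1}\hat T'X. \tag{3.6}$$

Since $X^*$ can be generated from $P_X$ alone, $\hat\Xi$ is affine equivariant.

**Theorem 3.2.** *Under Condition A, the tuning constants can be chosen, depending only on the design and on $k$, so that the procedure runs in polynomial time and, for every $r>0$,*
$$\limsup_{n\to\infty}\ \sup_{\mathcal C_r}\,[R_n^\circ(\hat U)-\tau^\circ(C)]\le0,\qquad \limsup_{n\to\infty}\ \sup_{\mathcal C_r}\,[R_n(\hat\Xi)-\tau(C)]\le0. \tag{3.7}$$

Combining Theorems 2.3 and 3.2 gives a bound of Pinsker's type. For positive constants $a_b$, $d_j$ and $r$, let
$$\mathcal K=\Big\{C\in\mathcal C:\ \sum_{j=1}^kd_j\,\lambda_j\Big(\sum_b\pi_ba_bC_b\Big)\le r\Big\},$$
where $\lambda_j$ is the $j$-th largest eigenvalue. The $d_j$ weight eigenvalues as in [3], while the $a_b$ express smoothness.

**Corollary 3.3.** *Under Condition A, for every such class,*
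$$\lim_{n\to\infty}\ \inf_{\tilde U}\ \sup_{\mathcal K}R_n^\circ(\tilde U)=\lim_{n\to\infty}\ \sup_{\mathcal K}R_n^\circ(\hat U)=\max_{C\in\mathcal K}\tau^\circ(C).$$
*The same holds for $R_n$, $\hat\Xi$ and $\tau$, with the infimum restricted to affine equivariant estimators.*

Indeed, $\mathcal K$ is compact, and it is a neighborhood of $\theta C$ whenever $C\in\mathcal K$ and $0<\theta<1$. Continuity of $\tau^\circ$ and $\tau$ finishes the argument.

We add two remarks.

a) The procedure does not depend on $\mathcal K$, and its risks depend on $(\Xi,\Sigma)$ only through the profile.

b) Block $0$ serves to fix the noise level. With $k=1$ and Gaussian time courses, multiplying every $S_b$ by one constant leaves the law of $P_X$ unchanged but alters the shrinkage factors $D_b$. The condition $C_0=0$ removes this ambiguity.

## 4. Application to the Linear Model and to Minimum Noise Fraction

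A Gaussian multivariate linear model whose coefficient matrix has rank at most $k$ takes the form of Section 1 after an orthogonal change of rows. Block $0$ is the residual space. Blocks $1,\dots,q$ come from any given orthogonal decomposition of the regression space, such as main effects and interactions. Under Condition A, the theorems apply whether or not the residual sum of squares matrix is invertible.

*Example.* Let $k=q=1$. Solving (1.2) gives
$$\Omega=\frac{[(1-\gamma)\sum_b\pi_bS_b^2-\bar S^2]_+}{\gamma S_1\bar S}.$$
Put $\alpha=\gamma/\pi_1$ and $\beta=\gamma/\pi_0$. If $\beta<1$, then $\Omega>0$ exactly when
$$C_1>\frac{\beta+(\alpha+\beta-\alpha\beta)^{1/2}}{1-\beta}.$$
This is the eigenvalue threshold of [17, 9], which is thus a threshold for all estimators of the time course.

If $\beta\ge1$, so that residual degrees of freedom do not outnumber responses in the limit, then $\Omega=0$ however strong the signal. A finer decomposition can restore recovery. If the power in one block with $\pi_b<1-\gamma$ is increased while the other powers stay fixed, then (1.5) eventually holds, however small $\pi_0$ is.

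The minimum noise fraction transform of Green, Berman, Switzer and Craig [10] extracts time courses by minimizing a ratio of quadratic forms in the data. Its numerator is usually built from differences of neighboring observations. At rank one, a suitable choice of weights makes this simple method optimal in the random trend model.

**Proposition 4.1.** *Assume Condition A with $k=1$, and let the entries of $U$ be independent, with law $N(0,C_b)$ in block $b$. Let $\hat a$ minimize $\sum_b|X_ba|^2/S_b$ subject to $|Xa|=1$, and put $\tilde U_b=D_bX_b\hat a$. Then $\mathrm EL_n^\circ(\tilde U)\to\tau^\circ(C)$, for any $\Sigma$ and $V_0$.*

These weights require knowledge of the profile. They are the Gaussian likelihood weights familiar from source separation in fixed dimension [19].

## 5. Argument Details

Three standard facts will be used. First, the singular values of an $a\times c$ standard Gaussian matrix with $a\ge c$ lie within $\sqrt c+x$ of $\sqrt a$, with probability at least $1-2e^{-x^2/2}$ [5].

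Second, if $Z$ is standard Gaussian of size $a\times k$, its polar factor $O$ is a uniform frame, and
$$\mathrm E|Z-a^{1/2}O|^2\le a^{-1}\mathrm E|Z'Z-aI|^2=k(k+1). \tag{5.1}$$

Third, let $\theta$ be a bounded random vector. Observe $y_s=s^{1/2}\theta+z$, with $z$ standard Gaussian and independent of $(\theta,X)$. Write $\mathrm{Cov}_s$ for the covariance of $\theta$ given $(X,y_s)$. Then mutual information satisfies [11, 18]
$$\frac{d}{ds}I(\theta;X,y_s)=\tfrac12\mathrm E\operatorname{tr}\mathrm{Cov}_s,\qquad \frac d{ds}\mathrm E\operatorname{tr}\mathrm{Cov}_s=-\mathrm E|\mathrm{Cov}_s|^2. \tag{5.2}$$

**Proof of Lemma 2.1.** The matrix $R=O\mathcal W^{1/2}$ has density proportional to $|\det R|^{n-k-p}e^{-|R|^2/2}$. This density is invariant under rotations on either side. We may therefore replace $X(X'X)^{-1/2}$ by any orthonormal basis $(O_1,O_2)$ of the column space. Take $O_1=T(T'T)^{-1/2}$.

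Let $R_*$ consist of the last $p-k$ rows of $R$. Choose uniformly an orthonormal basis $V_\perp$ of its row space and an orthonormal basis $V$ of the complement. Then
$$R\,(V,V_\perp)=\begin{pmatrix}R_1&R_{12}\\0&R_2\end{pmatrix},\qquad |\det R|=|\det R_1|\det(R_*R_*')^{1/2}.$$
The density factors, so $R_1$, $R_{12}$ and $(R_*,V,V_\perp)$ are independent. The matrix $R_{12}$ is standard Gaussian. The determinant factors add $n-k-p$ degrees of freedom to the Gaussian Gram matrices, which gives
$$R_1R_1'\sim W_k(n-p,I),\qquad R_2R_2'=R_*R_*'\sim W_{p-k}(n-k,I).$$
By invariance, $(V,V_\perp)$ is uniform and independent of $R_2$, and the law of $R_2$ is rotation invariant on both sides.

Given $(U,T)$, the span of $O_2$ is uniform in the $(n-k)$-dimensional complement of $T$. Hence $O_2R_2$ is a standard Gaussian matrix in that complement. It follows that $X^*V_\perp=O_1R_{12}+O_2R_2$ is standard Gaussian in $R^n$. Finally, $X^*V=O_1R_1$. Absorbing the orthogonal polar factor of $R_1$ into $V$ gives (2.4). ∎

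**Proof of Lemma 2.2.** Put $J_b=(B_b^{-1}+\omega)^{-1}$. Then
$$h_b=B_b^{-1}-B_b^{-1}J_bB_b^{-1}=\omega-\omega J_b\omega,\qquad h_bB_b=\omega J_b. \tag{5.3}$$
So $\Gamma$ is monotone and concave in the semidefinite order, $\Gamma(0)=0$, and $t\Gamma\preceq\mu I$ for a constant $\mu$. Its derivative $\Gamma'_\omega$ preserves positive semidefiniteness.

Let $s>0$. The iterates $\omega_j$ increase to a solution. Suppose that $0\preceq\tilde\omega\preceq sI+t\Gamma(\tilde\omega)$. If $\omega_j\succeq\theta\tilde\omega$ with $\theta\in[0,1]$, then concavity gives
$$\omega_{j+1}\succeq\theta\tilde\omega+(1-\theta)sI\succeq\Big[\theta+(1-\theta)\frac{s}{s+\mu}\Big]\tilde\omega .$$
Thus the limit dominates $\tilde\omega$. Every solution also dominates all the iterates. This proves uniqueness, geometric convergence and monotonicity in $s$. It also shows that $\lim_{s\downarrow0}\omega(t,s)$ is the largest solution at $s=0$.

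At the solution for $s>0$, concavity gives $t\Gamma'_\omega[\omega]\preceq t\Gamma(\omega)=\omega-sI$. Since $\omega$ is positive definite, $t\Gamma'_\omega$ has spectral radius less than one. Smoothness follows from the implicit function theorem. Letting $s\downarrow0$ proves the necessity in (b).

For sufficiency, let $\omega$ and $\omega+\Delta$ be solutions, with $0\ne\Delta\succeq0$. With $J_b$ evaluated at $\omega$,
$$h_b(\omega+\Delta)-h_b(\omega)=B_b^{-1}J_b\,\Delta^{1/2}(I+\Delta^{1/2}J_b\Delta^{1/2})^{-1}\Delta^{1/2}\,J_bB_b^{-1}.$$
The matrix between the two outer factors $J_b$ is at most $\theta\Delta$ for some $\theta<1$. Hence $\Delta\preceq\theta\,t\Gamma'_\omega[\Delta]$, and the spectral radius at $\omega$ is at least $1/\theta$. This proves (b). By (b), every limit point of largest solutions is a largest solution, which is the continuity in (a).

For (c), let $\omega=\omega(1,0)$ and $\omega e=0$. Then $e'A_bh_bA_be=0$ for every $b$. Since $h_b$ and $\omega$ have the same kernel, that kernel is invariant under each $A_b$, and so is the range.

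The iteration now splits into two parts, and on the kernel the largest solution is zero. By (b), the self-adjoint map $\Delta\mapsto\sum_bw_bA_b\Delta A_b$ has norm at most one on symmetric matrices supported by the kernel. Compression by $\Pi$ does not change the part on the range and cannot increase this norm. A second use of (b) proves (c).

For (d), equation (5.3) gives $A_bh_bA_b=\omega+B_b-(I+\omega)J_b(I+\omega)$. Since $\bar B=(1-\gamma)I$, the equation $\omega=\Gamma(\omega)$ is equivalent to $\bar J=(1-\gamma)(I+\omega)^{-1}$. Multiplying by $G^{-1}$ on both sides yields (1.2). ∎

**Proof of Corollary 2.4.** We have $A_b=(1-\gamma)E_b-\gamma I$ and $\bar E=0$. Therefore
$$\Gamma'_0[\Delta]=\gamma\Delta+\gamma^{-1}(1-\gamma)^2\sum_b\pi_bE_b\Delta E_b .$$
This map is self-adjoint and preserves positive semidefiniteness, so its spectral radius is its largest eigenvalue. By Lemma 2.2(b), $\Omega=0$ exactly when $\lambda\le\gamma/(1-\gamma)$, and then $K=0$.

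Suppose $\Omega\neq0$. Because $G=B_0^{1/2}$, Lemma 2.2(c) shows that the range of $\Omega$ is invariant under every $C_b$. On that range, $F_b$ and $(I+\bar FH)^{-1}\bar F$ are positive definite. By (1.2), the $C_b$ cannot all vanish there. Both traces subtracted in (1.4) are consequently positive. ∎

**Proof of Lemma 3.1.** Fix $N$ and condition on $V$, noting that $V_l'V_l\to I/g$ in probability. Write $\approx$ for equality up to $O(1/g)+o_P(1)$, with constants independent of $g$ and uniform over $\mathcal C_r$. We show by induction that
$$V_{\mathcal J}'\hat V_j(\mathcal I,\mathcal J)\approx Q_j,\qquad \hat V_j(\mathcal I,\mathcal J)'\hat V_j(\mathcal I,\mathcal J)\approx Q_j \tag{5.4}$$
whenever $\mathcal I$ and $\mathcal J$ each omit at most $N-j$ groups. For $j=1$ this is the law of large numbers.

For the inductive step, put $\mathcal J_l=\mathcal J\setminus l$ and $\Psi=\Psi_j(\mathcal I,\mathcal J_l)$, and evaluate $h_b$ at $\omega_j$. Then $Q_j\Lambda_{bj}=h_bA_b$. Row group $i$ is independent of $\hat V_j(\mathcal I\setminus i,\mathcal J_l)$. The law of large numbers within each row group therefore gives
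$$\begin{aligned}
p^{-1}(X_{b,\mathcal J_l}V_{\mathcal J_l})'\Psi_b&\approx tw_bB_bh_bA_b,\\
p^{-1}\Psi_b'\Psi_b&\approx tw_b\Lambda_{bj}'(Q_j+Q_jA_bQ_j)\Lambda_{bj}=tw_bA_bh_bA_b,
\end{aligned} \tag{5.5}$$
where only rows in $\mathcal I$ are counted.

Gaussian regression of column group $l$ on $\mathcal J_l$ gives
$$X_{b,l}=X_{b,\mathcal J_l}V_{\mathcal J_l}\Theta_bV_l'+\mathcal E_{b},\qquad \Theta_b=(I+A_bV_{\mathcal J_l}'V_{\mathcal J_l})^{-1}A_b\approx A_bB_b^{-1}. \tag{5.6}$$
The rows of $\mathcal E_b$ are independent $N(0,I+V_l\Theta_bV_l')$ vectors. They are independent of $Y$ and of the columns in $\mathcal J_l$, hence of $\Psi$.

By (5.5) and (5.6), the bracket in the last line of (3.2) equals $V_l\tilde\omega_l+\zeta_l$, where
$$\tilde\omega_l\approx\omega_{j+1},\qquad \zeta_l=p^{-1}\sum_b\mathcal E_b'\Psi_b+(s/p)^{1/2}Y_{0,l}.$$
Conditioning on $\Psi$ shows that $V_l'\zeta_l=o_P(1)$ and $g\,\zeta_l'\zeta_l\approx\omega_{j+1}$. Now sum over $l$. The identities $\omega(I-Q)=Q$ and $(I-Q)(\omega^2+\omega)(I-Q)=Q$, at index $j+1$, give (5.4).

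For (3.4), take $t=1$ and the final step $j=N-1$. Decompose
$$X_{b,l}'X_bV=X_{b,l}'X_{b,\mathcal J_l}V_{\mathcal J_l}+X_{b,l}'X_{b,l}V_l .$$
Apply (5.6) to the first term. In the second, $n_b^{-1}X_{b,l}'X_{b,l}=I+O(g^{-1/2})$ with probability tending to one. Thus, in operator norm,
$$p^{-1}X_{b,l}'X_bV\approx w_bV_lB_b+\zeta_l^\circ,\qquad \zeta_l^\circ=p^{-1}\mathcal E_b'X_{b,\mathcal J_l}V_{\mathcal J_l}.$$
Here $V_l'\zeta_l^\circ=o_P(1)$, and (5.5) gives $g\,\zeta_l^{\circ\prime}\zeta_l\approx w_bB_bh_bA_b$. Multiply by $\hat V_l$, whose norm is $O(g^{-1/2})$, and sum over $l$. This yields
$$n_b^{-1}V'X_b'X_b\hat V=B_b[Q_N+h_bA_b(I-Q_N)]+O(g^{-1/2})+o_P(1).$$
At the fixed point, $Q(1,s)=h_b[I+A_bQ(1,s)]$, so the bracket converges to $h_bB_b$ as $N\to\infty$. Choose $N$ large and then $g$ large.

Finally, $\hat V$ is a fixed polynomial in submatrices of $p^{-1/2}X$ and $p^{-1/2}Y$, with coefficients continuous in $C$. These submatrices have bounded operator norms with probability tending to one. This proves the assertion about perturbations. ∎

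**A risk identity.** An affine equivariant estimator has the form $MX$, where $M=MP_X$ depends only on $P_X$ and on independent randomization. Its loss is $n^{-1}(|MT-U|^2+|MZ_2|^2)$. Rotation invariance gives
$$\mathrm E[Z_2Z_2'\mid P_X,U,T]=(p-k)P_T+(n-k)(P_X-P_T).$$
Hence $R_n=\mathrm E\,\ell(M)$, where
$$n\,\ell(M)=|MT-U|^2+(n-k)|M|^2-(n-p)|MP_T|^2\ \ge\ (p-k)|M|^2. \tag{5.7}$$

**Proof of Theorem 2.3.** Use the prior (2.2) and supply the auxiliary observation (3.1). Put
$$V^*=\mathrm E[V\mid X,Y],\quad e_n(s)=\mathrm E|V-V^*|^2,\quad e(s)=\operatorname{tr}[I-Q(1,s)],\quad I_n(s)=\frac2pI(V;X,Y).$$
In this proof, replace $\hat V$ by zero when $\|\hat V\|>1$. For small $\delta$ this event has vanishing probability. Lemma 3.1 then gives
$$\limsup_n e_n(s)\le e(s). \tag{5.8}$$
We first show that this bound is sharp.

Approximate the law of a fresh row in block $b$ by $N_p(0,I+\hat VA_b\hat V')$. Twice the Kullback–Leibler divergence of the true law from this one is a bounded continuous function of $V'\hat V$ and $\hat V'\hat V$. When both equal a matrix $Q$, its value is
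$$\kappa_b(Q)=\operatorname{tr}A_b(I-Q)+\log\det(I+A_bQ)-\log\det B_b .$$

Reveal $Y$ first, and then the rows in finitely many equal batches, balanced across blocks. The information in $Y$ is at most $\frac12kp\log(1+s)$. The conditional information in a batch is at most the expected divergence from any predictive law based on the past. Use the product law above, with $\hat V$ computed from the earlier batches, or from $Y$ alone for the first batch. Applying Lemma 3.1 and then refining the batches gives
$$\limsup_nI_n(s)\le\Phi(s):=k\log(1+s)+\int_0^1\sum_bw_b\kappa_b(Q(t,s))\,dt. \tag{5.9}$$

To differentiate $\Phi$, consider the expression
$$t\sum_bw_b\kappa_b(Q)-\log\det(I-Q)-\operatorname{tr}Q+s\operatorname{tr}(I-Q).$$
Its gradient in $Q$ is $\omega-sI-t\Gamma(\omega)$, where $\omega=Q(I-Q)^{-1}$. This vanishes at $Q(t,s)$. Evaluated there, the expression equals $k\log(1+s)$ at $t=0$, and its derivative in $t$ is the integrand in (5.9). It therefore equals $\Phi(s)$ at $t=1$, and $\Phi'(s)=e(s)$. Moreover, $Q(t,s)\to I$ uniformly in $t$ as $s\to\infty$, and $\kappa_b(I)=0$. So $\Phi(s)-k\log(1+s)\to0$.

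In the other direction, $I(V;Y)$ equals $\frac12kp\log(1+s)$ minus the divergence of $Y$ from the Gaussian law with the same covariance. Convexity of divergence and the coupling (5.1) bound the latter by $sk(k+1)/2$. Hence $I_n(s)\ge k\log(1+s)-o(1)$. By (5.2) and (5.9), for $0<s_1<s_2$,
$$\liminf_n\int_{s_1}^{s_2}(e_n-e)\,ds\ge k\log(1+s_2)-\Phi(s_2).$$
By (5.8), the positive part of $e_n-e$ tends to zero in $L^1(s_1,s_2)$. Letting $s_2\to\infty$ shows that $e_n\to e$ in $L^1$ on compact subsets of $(0,\infty)$.

The second identity in (5.2) also gives
$$\int_0^\infty\mathrm E|\mathrm{Cov}(V\mid X,Y)|^2\,ds\le k/p .$$
Every subsequence therefore has a further subsequence along which, for almost every $s$, $e_n(s)\to e(s)$ and this covariance tends to zero in mean square. Fix such an $s$. Define $F_b(s)$ and $K(s)$ by (1.3), with $G\omega(1,s)G$ in place of $\Omega$.

We have $T=XVG^{-1}$. The residuals $U_b-T_bD_b$ have independent rows and are independent of $(X,V,Y)$. The posterior means of $T$ and $U_b$ are thus
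$$T^*=XV^*G^{-1},\qquad U_b^*=T_b^*D_b .$$
The posterior covariances of $T$ and $U$ have operator norms that are $o(n)$ in mean.

By orthogonality, $\mathrm E|\hat V-V^*|^2=\mathrm E|\hat V-V|^2-e_n(s)$, which is asymptotically $O(\delta)$. Hence (3.4) and (5.3) give $n_b^{-1}T_b'T_b^*\to F_b(s)$ in probability. The covariance bound gives $T_b^{*\prime}(T_b-T_b^*)=o_P(n)$. Therefore
$$n^{-1}T^{*\prime}T^*\to\bar F(s),\qquad n^{-1}U^{*\prime}U^*\to K(s) \tag{5.10}$$
in probability, and in mean by uniform integrability.

For any estimator $\hat U$, the projection $P_{\hat U}$ has rank at most $k$. Thus
$$\mathrm E|P_{\hat U}U|^2\le\mathrm E|U^*|^2+o(n),$$
and the Bayes risk is at least $\operatorname{tr}[\bar C-K(s)]-o(1)$. The prior puts the profile in $\mathcal N$ with probability tending to one, and $L_n^\circ\le|U|^2/n$ is uniformly integrable. Letting $s\downarrow0$ proves the first bound in (2.6).

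For the second bound, take $\mathcal N$ bounded. By (5.7), replacing $M$ by zero when $|M|$ exceeds a large constant cannot increase the risk on $\mathcal N$. So assume that $|M|$ is bounded, which makes $\ell(M)$ uniformly integrable. Then $\mathrm E|M(T-T^*)|^2=o(n)$. Since $T'T/n\to\bar S$,
$$\mathrm E\,\ell(M)=\operatorname{tr}\bar C+\mathrm E\big[\,|M|^2+n^{-1}\operatorname{tr}(MT^*HT^{*\prime}M')-2n^{-1}\operatorname{tr}(U^{*\prime}MT^*)\big]+o(1).$$
With $F^*=T^{*\prime}T^*/n$, the minimum of the bracket over all $M$ is
$$-n^{-1}\operatorname{tr}[U^{*\prime}U^*(I+F^*H)^{-1}F^*].$$
Apply (5.10) and let $s\downarrow0$. ∎

**Proof of Theorem 3.2.** Fix $r$ and $\delta$. By compactness and the continuity of $\tau^\circ$ and $\tau$, it is enough to treat sequences whose profiles converge to some $C\in\mathcal C_r$. All bounds below hold with probability tending to one.

After Step 1, (5.1) couples $U$ within $o_P(n^{1/2})$ of a matrix with independent $N_k(0,C_b)$ rows. Also $(T'T)^{-1/2}\mathcal W_1^{1/2}\to G$. By Lemma 2.1, $X^*$ is within $o_P(n^{1/2})$ of canonical data, so (3.3) applies. The rows of $Z^*$ are exactly independent.

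We first claim that the tuning constants can be chosen so that
$$V'P_fV\succeq Q-\delta I\qquad\text{for every }f\le m. \tag{5.11}$$
Choose $m\ge1/\delta$ so large that $Q(t,0)\succeq Q-\delta I/4$ throughout $\mathcal C_r$. Consider the map $\mathcal L$ for the grid point nearest to $C$.

Statement (3.3) holds for both $(sp)^{1/2}V+Y_0$ and $(sp)^{1/2}V-Y_0$. Subtracting the two outputs gives $|\mathcal L(Y_0)|^2\le2k$. Given the data, $|\mathcal L(Y_0)|^2$ is a Gaussian quadratic form with mean $|\mathcal L|^2$. By the Paley–Zygmund inequality, it exceeds half its mean with probability at least $1/12$. Hence $|\mathcal L|^2\le4k$.

Every discarded singular value of $\mathcal L$ therefore has square at most $4k/(\epsilon p)$. The ideal output $\hat V=\mathcal L(Y_0)+\mathcal L((sp)^{1/2}V)$ consequently satisfies
$$|(I-P_{\mathcal D})\hat V|^2\le4k^2s/\epsilon. \tag{5.12}$$
With $\tilde V=P_{\mathcal D}\hat V$, we also have
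$$V'P_{\mathcal D}V\succeq V'\tilde V+\tilde V'V-\tilde V'\tilde V. \tag{5.13}$$

The space $\mathcal D$ has dimension at most $k(\epsilon p+1)$, and it is independent of the rows of $Z^*$ in the first validation fold. Since $\bar A=-\gamma I$, the matrix compressed in Step 2 differs from the compression of $I-\gamma VV'$ by at most $\rho=O((\epsilon m)^{1/2})$ in operator norm.

Its $(k+1)$-th smallest eigenvalue is thus at least $1-\rho$. Any unit vector $x\in\mathcal D$ orthogonal to the retained eigenvectors therefore has $|V'x|^2\le2\rho/\gamma$. It follows that
$$V'P_fV\succeq V'P_{\mathcal D}V-(2\rho/\gamma)I .$$
Now choose $\epsilon$ small, then $s$ small, and then $N$, $g$ and the first grid as in Lemma 3.1. Combining the last display with (5.12), (5.13), (3.3) and $Q(t,s)\succeq Q(t,0)$ proves (5.11).

The projection $P$ has bounded rank and is independent of the rows of $Z^*$ in the second validation fold. Hence $P(\hat\Sigma_b-I)P-PVA_bV'P\to0$. So $(PV,C)$ satisfies (3.5) with room to spare, and a sufficiently fine second grid contains a solution.

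We next identify any solution $(W,C^\dagger)$ as $\delta\to0$. The columns of $W$ and $W^\circ=PV$ span at most $2k$ dimensions, so we may pass to subsequential limits. Any such limit satisfies
$$WA_b^\dagger W'=W^\circ A_bW^{\circ\prime},\qquad W'W\succeq Q^\dagger,\qquad W^{\circ\prime}W^\circ\succeq Q .$$
Averaging over $b$ gives $WW'=W^\circ W^{\circ\prime}$. Rotating $(W,C^\dagger)$ in $R^k$ changes neither $P_{\hat U}$ nor $\hat\Xi$, so we may take $W=W^\circ$.

Let $\Pi$ project onto the range of $W'W$. Then $\Pi A_b^\dagger\Pi=\Pi A_b\Pi$. Lemma 2.2(c), applied to both profiles, gives $Q^\dagger=Q$. It also shows that $A_b^\dagger$ and $A_b$ preserve the range of $Q$ and agree on it. Because $G=B_0^{1/2}$, the same is true of $G$, $D_b$ and $H$ and their daggered versions. In particular, $\bar F^\dagger H^\dagger=\bar FH$ in the limit.

The second inequality in (3.5) implies
$$\hat V_f'\hat V_f\preceq Q^\dagger,\qquad \|W'\hat V_f-Q^\dagger\|\le(2\delta)^{1/2}.$$
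Thus $V'\hat V_f=Q$ and $\hat V_f'\hat V_f\preceq Q$, up to errors that vanish with $\delta$, uniformly in $f$ and $C$.

The projection $P_f$ has bounded rank and is independent of the rows of $Z^*$ in fold $f$. The law of large numbers therefore holds in that fold uniformly over bounded filters in the range of $P_f$. In block $b$, the rows of $X^*\hat V_f$ thus have cross moments $QGS_b$ with $T$ and $QGC_b$ with $U$. Their second moment is at most $Q+QA_bQ$.

Use $(I+QA_b)^{-1}Q=h_b$ and $G^{-1}B_bh_bB_bG^{-1}=F_b$. Up to errors that vanish with $\delta$,
$$n^{-1}\hat T'T=\bar F,\quad n^{-1}\hat T'\hat T\preceq\bar F,\quad n^{-1}\hat U'U=K,\quad n^{-1}\hat U'\hat U\preceq K. \tag{5.14}$$
To the same accuracy,
$$L_n^\circ\le n^{-1}|\hat U-U|^2\le\operatorname{tr}(\bar C-K)=\tau^\circ(C).$$

For the trend matrix, put $\Theta=(I+\bar FH)^{-1}$ and apply (5.7) to $M=n^{-1}\hat U\Theta\hat T'P_X$. Note that $P_XT=T$, that $H\succ0$, and that dropping $P_X$ cannot decrease $|M|$. By (5.14), again to the same accuracy,
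$$\ell(M)\le\operatorname{tr}\bar C-2\operatorname{tr}K\Theta\bar F+\operatorname{tr}K\Theta(\bar FH\bar F+\bar F)\Theta'=\tau(C).$$

The loss $L_n^\circ$ is bounded. The variables $\ell(M)$ are uniformly integrable, because $|\hat T|$ and $|\hat U|$ are at most constant multiples of $\|X^*\|=\|\mathcal W\|^{1/2}$. Both bounds therefore pass to risks.

We have shown that, for each integer $j$, some fixed tuning makes both limits superior in (3.7) at most $1/j$ on $\mathcal C_j$. A fixed tuning requires a bounded number of products and spectral decompositions of matrices of order $O(n)$, together with a bounded search. Letting $j$ increase slowly enough with $n$ proves the theorem. ∎

**Proof of Proposition 4.1.** The joint law of $(U,T,P_X)$ does not depend on $\Sigma$ or $V_0$. We may therefore work under (2.2), where the lower bound has already been proved. The case $\Omega=0$ is trivial, so let $\Omega>0$.

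Let $\mathcal S$ be the diagonal covariance matrix of $T$. The direction $\theta=T/|T|$ has density proportional to $(\theta'\mathcal S^{-1}\theta)^{-n/2}$ on the sphere. Given $P_X$, it has this density restricted to the unit sphere of the column space.

Use an eigenbasis of the compression of $\mathcal S^{-1}$ to that space. Changes of sign show that $\mathrm E[\theta\theta'\mid P_X]$ is diagonal. Swapping two coordinates shows that a smaller eigenvalue has a larger diagonal entry. Hence $x=X\hat a$ maximizes $\mathrm E[(x'\theta)^2\mid P_X]$ over unit vectors. Comparison with $\hat T/|\hat T|$ through (5.14) gives
$$\liminf_n n^{-1}\mathrm E(x'T)^2\ge\bar F .$$

Along the subsequences used for (5.10), $\mathrm E[x'(T-T^*)]^2=o(n)$. Therefore
$$\limsup_n n^{-1}\mathrm E|T^*-(x'T^*)x|^2\le\bar F(s)-\bar F .$$
Since $0\le D_b\le1$, the same bound holds for the mean squared distance from $U^*$ to the span of $\tilde U$, divided by $n$. Also $n^{-1}\mathrm E|U-U^*|^2\to\bar C-K(s)$. Apply the triangle inequality and let $s\downarrow0$. ∎

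## 6. Discussion

Under Condition A, an unknown covariance matrix has a simple least favorable form for the recovery of time courses. It is the identity outside the signal space, and it scales that space so that the average variance there is $1-\gamma$. Wishart recoloring turns every data set into approximately this case. Equation (1.2) then gives the exact risk, and adaptation to a bounded profile costs nothing to first order.

The results have three limitations. The rank and the number of blocks are fixed. For the whole trend matrix, optimality is proved only among affine equivariant estimators, and we do not determine whether other estimators can do better. Finally, the constants in the running time of the adaptive procedure are large. Proposition 4.1 suggests that minimum noise fraction with estimated weights is the natural practical substitute, but its adaptive optimality is not proved here.
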